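# The Logothete's Audit: Verifying Distributed Learning with a Shifted and Partly Leaked Validation Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Defenses against a Byzantine majority rely on a small validation set at the server and usually assume that some worker is honest. Without that assumption, the server needs an *audit*: a procedure that returns a near-optimal model or aborts. Audits can use far fewer trusted samples than training. Their analyses, however, normally require secret samples from exactly the workers' distribution, whereas practical validation sets come from a similar domain and may partly leak.

We show that every audit can be hardened against both defects, for any loss in $[0,1]$ on a finite data domain, convex or not. Suppose $S_0$ clean samples suffice at constant confidence. Then $O(S_0\sqrt\Delta+\kappa S_0^2+\Delta/\gamma^2)$ samples suffice under a KL or squared Hellinger shift $\kappa\le c\gamma^2$, with additional error $O(\gamma)$. Here $\Delta=\lambda+\ln(25n/\delta)$ accounts for $\lambda$ leaked bits, $n$ workers and failure probability $\delta$. Repeating the original audit would cost $S_0\Delta$ samples and guarantee tolerance only of $\kappa=O(1/S_0)$.

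At constant accuracy, the dependence on shift, leakage and confidence is optimal in the worst case, up to logarithmic factors. The construction is information-theoretic: workers upload raw samples, and we do not bound the server's running time.

## 1 Introduction

A parameter server that trains on untrusted workers cannot rely on robust statistics once half of them are malicious. Pan et al. [1] address this with a gradient aggregation agent (GAA), which scores workers on a *quasi-validation set* drawn from a distribution close to theirs in KL divergence. Their analysis assumes one worker that is never compromised. They also identify exposure of the validation set as a possible weakness.

The server cannot check that an honest worker exists. If none does, all workers can imitate one false distribution, and the validation loss alone will not reveal that a much better model was available. To know that training went as well as it would have without an attack, the server must verify a lower bound on the best achievable loss.

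PAC verification [8, 9] studies this task. For some classes of VC dimension $d$, verification takes about $\sqrt d$ trusted samples, although learning takes about $d$. These results assume a secret sample from the true distribution, which is exactly what the server of [1] lacks. The difference matters as soon as the shift $\kappa$ exceeds $1/S_0$. Every batch of $S_0$ samples may then be atypical, so voting over repeated audits gives no guarantee.

**Our Work.** We construct *Logothete*, named after the officials who examined Byzantine accounts. It turns any clean audit into one that tolerates shift and leakage. The proof shows that if no robust test exists at sample size $S$, then there is an attack on clean audits at sample size about $S/\sqrt{\Delta+S\kappa}$. The square root arises because conditioning on some samples removes their common drift and leaves only their mutual dependence.

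**Contributions.** For bounded losses on a finite domain, we prove the following.

- Every audit can be hardened at the cost stated in the abstract (Theorem 1). Even without shift, this replaces the usual amplification factor $\log(1/\delta)$ by its square root, apart from an additive term.
- One message per worker suffices. Beyond ordinary training, an honest worker needs about $S_0^2\ln|\mathcal Z|$ samples at constant accuracy and constant $\Delta$, where $\mathcal Z$ is the data domain. This holds even if the original audit was interactive and required exact knowledge of the distribution (Corollary 1).
- At constant accuracy, every binary class of VC dimension $d$ needs $\tilde\Omega(\min\{d,\ \kappa d+\sqrt{d(\lambda+\log(1/\delta))}\})$ trusted samples (Theorem 3).
- At constant accuracy and for polynomially many workers, the bounds match up to logarithms for unions of intervals and for the worst bounded convex Lipschitz loss (Corollary 2).

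## 2 Background and Preliminaries

**Learning Problem.** Examples lie in a finite set $\mathcal Z$ with $b=\ln|\mathcal Z|>0$, so $b$ is proportional to the bit length of one example. The loss is $f:\Theta\times\mathcal Z\to[0,1]$. For a distribution $D$, write

$$f(\theta,D)=\mathbb E_{z\sim D}f(\theta,z),\qquad \mathrm{OPT}(D)=\inf_\theta f(\theta,D).$$

The *excess loss* of $\theta$ is $f(\theta,D)-\mathrm{OPT}(D)$. Both displayed quantities are 1-Lipschitz in total variation (TV). As an infimum of linear functions, OPT is concave.

**Distances.** The squared Hellinger distance is

$$h^2(p,q)=1-\sum_z\sqrt{p(z)q(z)}=\tfrac12\|\sqrt p-\sqrt q\|_2^2 .$$

The function $h$ is a metric. Its square is jointly convex and does not increase under a channel. We also use $h^2\le \mathrm{KL}/2$, $\mathrm{TV}\le\sqrt2\,h$ and $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. The law of $m$ independent draws from $p$ is $p^m$. The letters $c,C$ denote small and large absolute constants.

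## 3 Security Settings

### 3.1 Threat Model

There are $n$ workers and one server, which holds $S\ge1$ validation samples $X\sim P^S$. Honest workers sample from $D$, independently of $X$.

The adversary is computationally unbounded and knows $D$, $P$ and the protocol. It may corrupt any workers at any time, including all of them, and it sees the honest workers' data and messages. It also learns $\lambda$ bits of its choice about $X$. It cannot alter $X$ or see the server's coins.

### 3.2 Previous Defenses

**Robust aggregation** [2, 3] requires an honest majority. **Validation-based defenses** such as Zeno [4], GAA [1] and Bant [6] reduce this to one honest worker. FLTrust [5] permits any number of malicious workers, with an error bound governed by learning from the trusted set itself.

**PAC verification** [8, 9] needs no honest worker for safety. Mutreja and Shafer [9] prove an $\Omega(\sqrt d/\varepsilon^2)$ lower bound for VC dimension $d$. They verify unions of $d$ intervals with $O(\sqrt d\log(1/\delta)\varepsilon^{-2.5})$ clean samples.

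Table 1: Audits at constant accuracy, omitting constant factors.

| Approach | Trusted samples | Shift covered |
|---|---|---|
| Train on the trusted set (VC dimension $d$) | $d+\log(1/\delta)$ | $\kappa\le c$ |
| Repeat a clean audit | $S_0\Delta$ | $\kappa\le c/S_0$ |
| Logothete | $S_0\sqrt\Delta+\kappa S_0^2+\Delta$ | $\kappa\le c$ |

## 4 Defense with Logothete

### 4.1 Overview

**4.1.1 Security Assumptions.**

**Assumption 1.** The server follows the protocol.

**Assumption 2.** The server knows $\lambda$ and a bound $\kappa\ge h^2(P,D)$.

Assumption 2 follows from $\mathrm{KL}(P\|D)\le\kappa$, the form of closeness used in [1].

**4.1.2 Defender's Goals.**

**Definition 1 (Audit).** An *$(\varepsilon,\delta)$-audit* is a protocol in which the server outputs a model or aborts. For all admissible $D,P$ and every adversary, it must satisfy:

- *Safety.* The probability of outputting a model with excess loss above $\varepsilon$ on $D$ is at most $\delta$.
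- *Liveness.* If some worker is never corrupted, the probability of aborting is at most $1/10$.

A *clean $\varepsilon$-audit* has $\kappa=\lambda=0$ and $\delta=1/10$, and needs liveness only when all workers are honest. It may use unlimited interaction, and its honest workers may be told $D$ exactly. A PAC verifier [8, 9] with error probability $1/10$ is a clean audit.

**4.1.3 Methodology Overview.** Each worker submits a model, a claimed lower bound $a$ on the optimal loss, and fresh samples as evidence. The server checks that the model's validation loss is close to $a$. It then tests the claim $\mathrm{OPT}\ge a$ using both the evidence and $X$.

### 4.2 Auditing as Decoy Detection

An audit is difficult when a random distribution admits a good model, but its samples look like independent draws from a distribution that admits none.

**Definition 2 (Decoy).** Let $G$ be a random distribution on $\mathcal Z$ taking finitely many values, and let $\bar G=\mathbb EG$. We call $G$ an *$(m,\eta,\varepsilon)$-decoy* if

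$$\Pr[\mathrm{OPT}(G)<\mathrm{OPT}(\bar G)-\varepsilon]\ge0.99,\qquad h^2\big(\mathbb E[G^m],\bar G^m\big)\le\eta .$$

**Proposition 1.** *Suppose a clean $\varepsilon$-audit uses $S_0$ samples. For $\gamma\in(0,1]$ and $m=S_0+\lceil10/\gamma^2\rceil$, there is no $(m,1/4,\varepsilon+\gamma)$-decoy.*

### 4.3 Constructing the Test

The main technical step is that excluding decoys yields a test with much stronger guarantees.

**Proposition 2.** *Let $m\ge1$, $\eta,\gamma\in(0,1]$, $\Delta\ge1$ and $\kappa\le c\gamma^2$. Suppose there is no $(m,\eta,\varepsilon)$-decoy, and*

$$S\ge C\Big(m\sqrt{\frac\Delta\eta}+\frac{\kappa m^2}{\eta}+\frac{\Delta}{\gamma^2}\Big),\qquad N\ge Cb\Big(\frac{m^2}{\eta}+\frac S{\gamma^2}\Big).\tag{1}$$

*For every $a$ there is a randomized test $\varphi_a$ on $\mathcal Z^S\times\mathcal Z^N$ with these properties.*

*(i) If $\mathrm{OPT}(D)\ge a$ and $h^2(P,D)\le\kappa$, it rejects $(X,W)\sim P^S\times D^N$ with probability at most $e^{-\Delta}$.*

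*(ii) If $\mathrm{OPT}(A)<a-\varepsilon-\gamma$ and $X\sim A^S$, then for every fixed $w$ it accepts $(X,w)$ with probability at most $e^{-\Delta}$.*

**Algorithm 1: Logothete**

1. Each honest worker computes a model $\theta$ and a rational number $a$ such that $a\le\mathrm{OPT}(D)$ and $f(\theta,D)\le a+\gamma$, with probability at least $0.99$.
2. It draws fresh samples $W\sim D^N$ and submits $(\theta,a,W)$.
3. A submission *passes* if the average loss of $\theta$ on $X$ is at most $a+3\gamma$ and $\varphi_a(X,W)$ accepts.
4. The server outputs the first passing model, or aborts if none passes.

Step 1 is ordinary training. The worker trains to excess loss $\gamma/2$, estimates the resulting loss to within $\gamma/4$, and subtracts $3\gamma/4$ from the estimate.

### 4.4 Analytical Results

From now on, Algorithm 1 uses $\Delta=\lambda+\ln(25n/\delta)$. Proofs are in Appendix A.

**4.4.1 Hardening an Arbitrary Audit.**

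**Theorem 1.** *Suppose a loss in $[0,1]$ on a finite domain has a clean $\varepsilon$-audit with $S_0$ samples. Let $\gamma\in(0,1]$ and $\kappa\le c\gamma^2$. Then Algorithm 1 is an $(\varepsilon+8\gamma,\delta)$-audit with*

$$S=O\Big(S_0\sqrt\Delta+\kappa S_0^2+\frac\Delta{\gamma^2}\Big),\qquad N=O\Big(b\Big(S_0^2+\frac S{\gamma^2}\Big)\Big).$$

Intuitively, shift costs no extra samples until $\kappa$ reaches $\sqrt\Delta/S_0$, and the cost then grows linearly in $\kappa$. The number of trusted samples has no further dependence on the domain or the model.

**Corollary 1.** *In the setting of Theorem 1, fix $\gamma$ and take $n=1$ and $\kappa=\lambda=0$. Safety error $\delta$ is achievable at accuracy $\varepsilon+8\gamma$ with $O(S_0\sqrt{\log(2/\delta)}+\log(2/\delta))$ trusted samples. The worker sends one message containing $O(b(S_0^2+\log(2/\delta)))$ examples.*

**4.4.2 A Criterion for Auditability.** Theorem 1 is a consequence of Proposition 1 and the following statement.

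**Theorem 2.** *Under the hypotheses of Proposition 2, Algorithm 1 is an $(\varepsilon+7\gamma,\delta)$-audit.*

Decoys are therefore the only obstruction to auditing. The smallest $m$ that excludes them at $\eta=1/4$ determines the clean sample complexity, up to constant factors, an additive $O(1/\gamma^2)$ and an accuracy change of $O(\gamma)$.

## 5 Results & Analysis

### 5.1 Attacks on Every Audit

**Theorem 3.** *Consider the 0–1 loss for any binary class of VC dimension $d\ge C$. Let $0<\varepsilon\le c$, $\delta\le1/10$ and $\Lambda=\lambda+\log_2(1/\delta)$. Every $(\varepsilon,\delta)$-audit has*

$$S\ge\frac c{\ln^5d}\,\min\Big\{d,\ \frac{\kappa d}{\varepsilon^2}+\frac{\sqrt{d\Lambda}}\varepsilon\Big\}.\tag{2}$$

*This holds even if the shift satisfies $\mathrm{KL}(P\|D)\le\kappa$, honest workers know $D$, and liveness is required only when all workers are honest. It also holds for the linear loss $f(\theta,(j,y))=(1-y\theta_j)/2$, where $\theta\in[-1,1]^d$, $j\in\{1,\dots,d\}$ and $y=\pm1$.*

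For fixed $\varepsilon$, any fixed positive KL shift thus makes auditing as expensive as learning, up to logarithms. This applies to every such class.

### 5.2 Case Studies

Call a loss in $[0,1]$ *convex Lipschitz* if $\Theta\subset\mathbb R^d$ is compact and convex, each $f(\cdot,z)$ is convex and differentiable, and $|\langle\nabla f(\theta,z),\theta'-\theta\rangle|\le1$ for all $\theta,\theta'\in\Theta$. The usual quadratic statistic for mean testing excludes decoys for these losses.

**Proposition 3.** *For $\varepsilon\in(0,1]$, a convex Lipschitz loss has no $\big(2,\frac{\varepsilon^4}{1600(d+1)},\varepsilon\big)$-decoy.*

For $\kappa\le c\varepsilon^2$, Theorem 2 then gives an $(\varepsilon,\delta)$-audit with

$$S=O\Big(\frac{\sqrt{d\Delta}+\Delta}{\varepsilon^2}+\frac{\kappa d}{\varepsilon^4}\Big).\tag{3}$$

For unions of $d$ intervals on a finite grid, we instead apply Theorem 1 to the verifier of [9], which has $S_0=O(\sqrt d\,\varepsilon^{-2.5})$. Comparing both upper bounds with (2) determines the cost of shift and leakage.

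**Corollary 2.** *Fix a sufficiently small $\varepsilon$. Let $\kappa\le c\varepsilon^2$, $\Delta\le d$ and $n\le d^{O(1)}$. Up to factors polylogarithmic in $d$, the optimal number of trusted samples is*

$$\sqrt{d\Delta}+\kappa d .$$

*This holds for the worst convex Lipschitz loss in dimension $d$, and for unions of $d$ intervals on a grid of at least $2d$ points.*

In particular, neither $S_0\sqrt\Delta$ nor $\kappa S_0^2$ in Theorem 1 can be reduced in general by more than logarithmic factors.

## 6 Discussion

**On Assumption 2.** An error of order $\sqrt\kappa$ is unavoidable in general. Two label distributions with opposite biases of that order are both within KL divergence $\kappa$ of the same $P$, and the workers can imitate either one.

**On the Threat Model.** The experiments in [1] succeed with fewer than ten validation samples. Theorem 3 does not conflict with them, because it concerns safety when every worker may lie. It shows that so few samples cannot also certify the result for a large class.

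**Limitations and Future Directions.** The test comes from a minimax argument and is not claimed to be efficient. Uploading examples gives up the gradient-only interface and provides no privacy. Theorem 1 preserves a saving where one exists, but does not show that $S_0$ is small for deep networks. Some classes have essentially no saving [8]. Finally, (2) and (3) differ in their powers of $\varepsilon$, and we have not shown that the dependence on $\log n$ is necessary.

## 7 More Related Work

**Learning with Untrusted Help.** Semi-verified learning [7] and refereed learning [11] assume that some data or some prover is honest. Ngo and Kim [10] give non-interactive certificates for executions of statistical query algorithms. Their soundness holds for any verifier distribution, while completeness is stated for matching distributions.

**Tolerant and High-Confidence Testing.** The closest earlier bounds concern particular testing problems. The factor $\sqrt{\log(1/\delta)}$ is known for identity testing [12]. The cost of tolerance has been studied for identity testing [13, 14] and Gaussian mean testing [15]. Chakraborty et al. [16] bound the gap between tolerant and ordinary testing quadratically for label-invariant properties. We are not aware of an earlier transformation with the guarantees of Theorem 1 for arbitrary audits.

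**Techniques.** We use Le Cam's duality between tests and mixtures [17]. Conditioning to remove dependence is known as pinning or correlation rounding [18, 19], and Blanc and Valiant [20] use it to compare statistical adversaries. Our version charges dependence to a small Hellinger budget and censors a set of small mass, which keeps $b$ out of the bound on $S$. Lemma 1 is a version of a known chain inequality [21]. The treatment of leakage is a description-length argument [22]. Theorem 3 adapts Poissonized moment matching [14, 23, 24] and channel simulation by rejection sampling [25].

## 8 Conclusion

For bounded losses on finite domains, any audit based on clean secret samples can be converted into one that uses a quasi-validation set. At constant accuracy, the conversion costs $O(S_0\sqrt\Delta+\kappa S_0^2+\Delta)$ trusted samples, and its dependence on shift, leakage and confidence is nearly optimal in the worst case. Whether a general conversion can also preserve computational efficiency remains open.

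## A Proofs

### A.1 Proof of Proposition 1

Suppose $G$ is such a decoy. Given $m$ samples, run the clean audit on the first $S_0$, with all workers behaving honestly for $\bar G$. Use the remaining samples to estimate the loss of the output. By Hoeffding's inequality, each one-sided deviation of $\gamma/2$ has probability at most $e^{-5}<0.01$.

Let $E$ be the event that the audit does not abort and the estimate is at least $\mathrm{OPT}(\bar G)-\gamma/2$. Under $\bar G^m$, liveness gives $\Pr[E]\ge0.89$.

Under $\mathbb E[G^m]$, the workers are an adversary. Except with probability $0.01+0.1$, any output satisfies

$$f(\theta,G)\le\mathrm{OPT}(G)+\varepsilon<\mathrm{OPT}(\bar G)-\gamma .$$

Hence $\Pr[E]\le0.12$. The two laws have TV distance at least $0.77$, so $h^2\ge0.77^2/2>1/4$, a contradiction. ∎

### A.2 Pinning in Hellinger Distance

**Lemma 1.** *Let $Y=(Y_1,\dots,Y_m)$, and let $p_i$ be the law of $Y_i$ given $Y_{<i}$. For every distribution $q$,*

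$$h^2(\mathrm{law}(Y),q^m)\le10\sum_i\mathbb E\,h^2(p_i,q).$$

*Proof.* Denote the sum by $s$. Set $Z_0=1$ and $Z_i=\prod_{j\le i}\sqrt{q(Y_j)/p_j(Y_j)}$. The left side equals $1-\mathbb EZ_m$, and

$$\mathbb E[Z_i\mid Y_{<i}]=Z_{i-1}(1-h^2(p_i,q)),\qquad \mathbb E[Z_i^2\mid Y_{<i}]\le Z_{i-1}^2 .$$

Let $Z_*$ be the first value above 2, or $Z_m$ if there is none. Summing up to this stopping time gives $1-\mathbb EZ_*\le2s$ and $\mathbb EZ_*^2\le1$. Thus $\mathbb E(Z_*-1)^2\le4s$. Since $z\le2(z-1)^2$ for $z\ge2$,

$$\mathbb EZ_m\ge\mathbb E[Z_*\mathbf 1\{Z_*\le2\}]\ge\mathbb EZ_*-2\,\mathbb E(Z_*-1)^2\ge1-10s.\qquad∎$$

Now let $X_1,\dots,X_S$ be exchangeable given a finite-valued variable $U$, and let $\nu$ be a distribution determined by $U$. For $0\le t<S$, define

$$\mathcal F_t=\sigma(U,X_{\le t}),\quad R_t=\mathrm{law}(X_{t+1}\mid\mathcal F_t),\quad g_t=\mathbb E\,h^2(R_t,\nu),\quad B_t=\{z:R_t(z)>4\nu(z)\}.$$

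Let $K_t$ be the channel that keeps a point outside $B_t$ and replaces a point in $B_t$ by a fresh draw from $R_t$.

**Lemma 2.** *The sequence $g_t$ is nondecreasing, and $\mathbb ER_t(B_t)\le8g_t$. If $t+m<S$ and $Y$ is obtained by applying $K_t$ independently to $X_{t+1},\dots,X_{t+m}$, then*

$$\mathbb E\,h^2\big(\mathrm{law}(Y\mid\mathcal F_t),(K_tR_t)^m\big)\le240\,m\,(g_{t+m}-g_t).$$

*Proof.* Exchangeability gives $R_t=\mathrm{law}(X_S\mid\mathcal F_t)$. So $R_t$ is a martingale, and $g_t$ is nondecreasing by convexity. On $B_t$ we have $R_t\le4(\sqrt{R_t}-\sqrt\nu)^2$, which gives the bound on $\mathbb ER_t(B_t)$.

Write $R,B,K$ for $R_t,B_t,K_t$, and put $e(p)=\sum_{z\notin B}(\sqrt{p(z)}-\sqrt{R(z)})^2$. For $p=R_{t+j}$, the martingale property gives, pointwise in $z$,

$$\mathbb E[(\sqrt p-\sqrt R)^2\mid\mathcal F_t]=2\sqrt R\,\big(\sqrt R-\mathbb E[\sqrt p\mid\mathcal F_t]\big).$$

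The last bracket is nonnegative for every $z$, and $\sqrt R\le2\sqrt\nu$ outside $B$. Therefore

$$\mathbb E\,e(R_{t+j})\le4\,\mathbb E\sum_z\sqrt\nu\,\big(\sqrt{R_t}-\sqrt{R_{t+j}}\big)=4(g_{t+j}-g_t).\tag{4}$$

Next take any distribution $p$, and put $\alpha=p(B)$ and $\alpha_0=R(B)$. Then $Kp=p\mathbf 1_{B^c}+\alpha R$. Cauchy–Schwarz on $B^c$ gives $|\alpha-\alpha_0|\le2\sqrt{e(p)}$. For the intermediate measure $v=R\mathbf 1_{B^c}+\alpha R$, we have $\|\sqrt{Kp}-\sqrt v\|_2^2\le e(p)$ and

$$\|\sqrt v-\sqrt{KR}\|_2^2\le\tfrac14(\alpha-\alpha_0)^2+\alpha_0(\sqrt\alpha-\sqrt{\alpha_0})^2\le\tfrac54(\alpha-\alpha_0)^2\le5e(p).$$

The triangle inequality yields $h^2(Kp,KR)\le6e(p)$.

Given $\mathcal F_t$ and $Y_{<i}$, the law of $Y_i$ is the conditional average of $KR_{t+i-1}$. By convexity and (4), its expected squared Hellinger distance from $KR$ is at most $24(g_{t+m}-g_t)$. Apply Lemma 1 conditionally on $\mathcal F_t$. ∎

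### A.3 Proof of Proposition 2

Suppose no such test exists. We will construct a decoy. Put

$$\xi=\kappa+\frac\Delta S+\frac{\Delta+Sb}N,\qquad J=\Big\lfloor\frac S{2m}\Big\rfloor,\qquad T=Jm .$$

By (1), $J\ge S/(4m)$ and $T\le S/2$. Choosing $c$ and $C$ suitably makes both $\xi/\gamma^2$ and $m^2\xi/(S\eta)$ smaller than any prescribed absolute constant.

**Step 1: Overlapping mixtures.** Tests form the compact convex set $[0,1]^{\mathcal Z^{S+N}}$, and each requirement in (i) and (ii) is an affine inequality. By compactness, finitely many of them are already infeasible. The minimax theorem then gives finitely supported priors $\pi_0$ on pairs $(D,P)$ from (i) and $\pi_1$ on pairs $(A,w)$ from (ii) with the following property. The induced laws $M_0,M_1$ of $(X,W)$ satisfy

$$\sum_{x,w}\min\{M_0(x,w),M_1(x,w)\}>e^{-\Delta}.$$

Let $Q$ be this minimum, normalized to a probability law. Extend $Q$ by drawing $(D,P)$ from its $M_0$-posterior and $A$ from its $M_1$-posterior, independently given $(X,W)$. All laws and expectations below refer to $Q$. It is invariant under permutations of $X$, and

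$$Q(D,P,x,w)\le e^\Delta\pi_0(D,P)P^S(x)D^N(w),\qquad Q(A,x,w)\le e^\Delta\pi_1(A,w)A^S(x).$$

Taking logarithms and using the chain rule gives

$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X,W\mid D,P)\,\|\,P^S\times D^N\big)\le\Delta,\tag{5}$$

$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X\mid A,W)\,\|\,A^S\big)\le\Delta.\tag{6}$$

**Step 2: A reference distribution.** Expand (5) by the chain rule with $X$ first. Also expand $I(W;X)\le Sb$ over the coordinates of $W$. By averaging, there is $0\le u<N$ such that $U=W_{\le u}$ satisfies

$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(W_{u+1}\mid U,X,D,P)\,\|\,D\big)+I(W_{u+1};X\mid U)\le\frac{\Delta+Sb}N.\tag{7}$$

Set $\nu=\mathrm{law}(W_{u+1}\mid U)$ and adopt the notation of Lemma 2.

Now expand (5) with $W$ first. The terms

$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X_{t+1}\mid X_{\le t},W,D,P)\,\|\,P\big),\qquad 0\le t<S,$$

sum to at most $\Delta$. They are nondecreasing by exchangeability and convexity. So the term at $t=T$ is at most $2\Delta/S$.

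Consider the five distributions

$$R_T,\quad \mathbb E[P\mid\mathcal F_T],\quad \mathbb E[D\mid\mathcal F_T],\quad \mathrm{law}(W_{u+1}\mid\mathcal F_T),\quad \nu .$$

By joint convexity, the first consecutive pair has expected $h^2$ at most $\Delta/S$, and the second at most $\kappa$. By (7), the last two pairs together contribute at most $(\Delta+Sb)/N$. The triangle inequality gives the first bound below, and (7) with convexity gives the second:

$$g_T\le4\xi,\qquad \mathbb E\,h^2(\nu,\mathbb E[D\mid U])\le\xi.\tag{8}$$

**Step 3: Nearly independent blocks.** Define

$$A_t=\mathrm{law}(X_{t+1}\mid A,\mathcal F_t),\qquad k_t=\mathbb E\,\mathrm{KL}(A_t\|A).$$

By convexity, (6) remains true with $U$ in place of $W$, so $\sum_{t<S}k_t\le\Delta$. Given $A$, the sequence $A_t$ is a martingale. Hence

$$\mathbb E\,\mathrm{KL}(A_{t+j}\|A_t)=k_{t+j}-k_t\ge0,$$

and $k_T\le2\Delta/S\le2\xi$. For $t+m\le T$, the chain rule now gives

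$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X_{t+1},\dots,X_{t+m}\mid A,\mathcal F_t)\,\|\,A_t^m\big)\le m(k_{t+m}-k_t).\tag{9}$$

Let $G=K_tA_t$. Its conditional mean is $\bar G=\mathbb E[G\mid\mathcal F_t]=K_tR_t$. Put

$$H_t=h^2\big(\mathbb E[G^m\mid\mathcal F_t],\bar G^m\big).$$

Compare both arguments of $H_t$ with $\mathrm{law}(Y\mid\mathcal F_t)$ from Lemma 2. For the first, apply $K_t$ to both laws in (9) and average over $A$. For the second, use Lemma 2. The triangle inequality gives

$$\mathbb EH_t\le m(k_{t+m}-k_t)+480\,m(g_{t+m}-g_t).$$

These bounds telescope over $t=0,m,\dots,(J-1)m$. We can therefore fix such a $t$ with

$$\mathbb EH_t\le\frac{m(k_T+480g_T)}J\le\frac{8000\,m^2\xi}S.\tag{10}$$

**Step 4: The loss gap survives.** The channel $K_t$ moves a distribution $p$ by at most $p(B_t)$ in TV. Moreover, $\mathbb EA_t(B_t)=\mathbb ER_t(B_t)\le32\xi$. Using (8), $k_t\le2\xi$ and $\xi\le1$, we obtain

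$$\mathbb E\,\mathrm{TV}(G,A)\le33\sqrt\xi,\qquad \mathbb E\,\mathrm{TV}(\bar G,\mathbb E[D\mid U])\le37\sqrt\xi.\tag{11}$$

By Markov's inequality, there is a value of $(U,X_{\le t})$ at which the conditional versions of all three bounds in (10) and (11) hold with an extra factor of 4. Fix this value. Our choice of constants ensures

$$H_t\le\eta,\qquad \mathbb E[\mathrm{TV}(G,A)\mid\mathcal F_t]\le\frac\gamma{200},\qquad \mathrm{TV}(\bar G,\mathbb E[D\mid U])\le\frac\gamma2 .$$

Concavity gives $\mathrm{OPT}(\mathbb E[D\mid U])\ge a$, so $\mathrm{OPT}(\bar G)\ge a-\gamma/2$. With conditional probability at least $0.99$ we have $\mathrm{TV}(G,A)\le\gamma/2$, and then

$$\mathrm{OPT}(G)\le\mathrm{OPT}(A)+\gamma/2<a-\varepsilon-\gamma/2\le\mathrm{OPT}(\bar G)-\varepsilon .$$

Thus $G$, under this conditioning, is an $(m,\eta,\varepsilon)$-decoy. This is a contradiction. ∎

### A.4 Proofs of Theorems 1 and 2

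Note that $\mathrm{TV}(P,D)\le\sqrt{2\kappa}\le\gamma$ and $e^{-2S\gamma^2}\le e^{-\Delta}$.

*Liveness.* Suppose Step 1 of Algorithm 1 succeeds for an honest worker. Then $f(\theta,P)\le a+2\gamma$. By Hoeffding's inequality and Proposition 2(i), its submission fails with probability at most $2e^{-\Delta}$. The abort probability is at most $0.01+2e^{-\Delta}\le1/10$.

*Safety.* Fix the adversary's coins and the honest workers' data and coins. As the leaked string varies, at most $n2^\lambda$ submissions are possible, and this collection does not depend on $X$. Call a submission *harmful* if

$$f(\theta,P)>a+4\gamma\qquad\text{or}\qquad\mathrm{OPT}(P)<a-\varepsilon-\gamma .$$

Each harmful submission passes with probability at most $e^{-\Delta}$, by Hoeffding's inequality or Proposition 2(ii). So none passes, except with probability $n2^\lambda e^{-\Delta}\le\delta$. Every other submission has excess loss at most $\varepsilon+5\gamma$ on $P$, and hence at most $\varepsilon+7\gamma$ on $D$. This proves Theorem 2.

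For Theorem 1, apply Proposition 1 and then Theorem 2 with $\eta=1/4$, $m=S_0+\lceil10/\gamma^2\rceil$ and $\varepsilon+\gamma$ in place of $\varepsilon$. The bounds (1) simplify as stated because $\sqrt\Delta\le\Delta$, $\kappa\le\gamma^2$ and $S\ge1/\gamma^2$. ∎

### A.5 Proof of Proposition 3

Suppose $G$ is such a decoy, and let $\theta_0$ minimize $f(\cdot,\bar G)$. The functions

$$\ell_\theta(z)=f(\theta_0,z)+\langle\nabla f(\theta_0,z),\theta-\theta_0\rangle$$

are bounded by 2 in absolute value and span a space of dimension $k\le d+1$. Optimality gives $\mathbb E_{\bar G}\ell_\theta\ge\mathrm{OPT}(\bar G)$ for every $\theta$. Convexity gives $\min_\theta\mathbb E_G\ell_\theta\le\mathrm{OPT}(G)$. In particular, $k\ge1$.

By the Kiefer–Wolfowitz theorem [26], there is a distribution $\omega$ such that $\max_z\ell(z)^2\le k\,\mathbb E_\omega\ell^2$ throughout this space. Let $\psi:\mathcal Z\to\mathbb R^k$ list an orthonormal basis in $L^2((\bar G+\omega)/2)$. Then $\|\psi(z)\|^2\le2k$ and $\mathrm{Cov}_{\bar G}(\psi)\preceq2I$. Each $\ell_\theta$ has a coefficient vector of norm at most 2. So, with $\bar\psi=\mathbb E_{\bar G}\psi$, we have $\|\mathbb E_G\psi-\bar\psi\|\ge\varepsilon/2$ with probability at least $0.99$.

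Let $\Gamma(z,z')=\langle\psi(z)-\bar\psi,\psi(z')-\bar\psi\rangle$, so that $|\Gamma|\le8k$. Under $q=\bar G^2$, it has mean zero and second moment at most $4k$. Under $p=\mathbb E[G^2]$, its mean is at least $\varepsilon^2/5$. Write $p-q=(\sqrt p-\sqrt q)^2+2\sqrt q(\sqrt p-\sqrt q)$ and apply Cauchy–Schwarz to get

$$\varepsilon^2/5\le16k\,h^2(p,q)+6\sqrt k\,h(p,q).$$

This is impossible when $\sqrt k\,h(p,q)\le\varepsilon^2/40$. ∎

### A.6 Proof of Theorem 3

We use the $2d$ examples $(j,\pm1)$ formed from $d$ shattered points, or from the coordinates of the linear loss.

**Lemma 3.** *There is an absolute constant $C_1$ such that the following holds for $d\ge C$, $\varepsilon\le c$ and $S\le cd/\ln^5d$. Put $\kappa_0=C_1\varepsilon^2S\ln^5d/d$. There are random pairs $(D_1,P_1)$ and $(D_2,P_2)$, with $D_1$ always uniform, such that:*

*(a) $\mathrm{TV}(\mathbb E[P_1^S],\mathbb E[P_2^S])\le0.01$.*

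*(b) $\mathbb E\,\mathrm{KL}(P_i\|D_i)\le\kappa_0/100$ for $i=1,2$.*

*(c) Any model computed from $X\sim P_2^S$ and independent randomness has excess loss above $3\varepsilon$ on $D_2$ with probability at least $0.9$.*

*Proof.* Put $\beta=20\varepsilon\le1/4$, $r=d/S$, $L=174+\lceil\log_2d\rceil$ and $I=[1-\beta,1+r]$. For polynomials $q$ of degree at most $L$, Markov's polynomial inequality gives $\sup_I|q'|\le(2L^2/|I|)\sup_I|q|$. Applying it twice,

$$\Big|\tfrac12q(1+\beta)+\tfrac12q(1-\beta)-q(1)\Big|\le\frac{2\beta^2L^4}{r^2}\sup_I|q| .$$

By the Hahn–Banach and Riesz theorems, this functional is represented by a signed measure $\mu_1-\mu_2$ on $I$ of the same norm. It vanishes on constants, so the positive and negative parts $\mu_1,\mu_2$ have a common mass $w\le\beta^2L^4/r^2$.

Give each example $z$ an independent pair of weights $(v_z,u_z)$. In world 1, set $v_z=1$. In world 2, set $v_z=1+\beta\sigma_z$ for a uniform sign $\sigma_z$. In world $i$, set $u_z=v_z$ with probability $1/(1+w)$, and otherwise draw $u_z$ from $\mu_i/w$. The first $L$ moments of $u_z$ agree in the two worlds. Let $D_i\propto v$ and $P_i\propto u$.

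*(a)* Draw independent Poisson counts with means $8u_z/r\le16$. Expand the Poisson probabilities as power series in the mean. Terms of degree at most $L$ cancel, so the two laws of one count differ in TV by at most

$$\sum_{j>L}\frac{32^j}{j!}\le2^{-L}.$$

Given the weights, the total count has mean at least $12S$, so it is below $S$ with probability at most $0.001$. Order the points randomly, pad with fresh draws if necessary, and keep the first $S$. This produces $X\sim P_i^S$. The distance in (a) is thus at most $2d\,2^{-L}+0.002\le0.01$.

*(b)* The inequality $x\ln(x/y)\ge x-y$, applied to the total weights, gives

$$\mathrm{KL}(P_i\|D_i)\le\frac1{\sum_zu_z}\sum_z\Big(u_z\ln\frac{u_z}{v_z}-u_z+v_z\Big).$$

The denominator is at least $3d/2$. Each summand is nonzero with probability at most $w$, and is $O(r\ln d)$. The expectation is therefore $O(wr\ln d)=O(\varepsilon^2S\ln^5d/d)$.

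*(c)* Put $\zeta_j=(\sigma_{j,+}-\sigma_{j,-})/2$. A model with predictions $s_j\in[-1,1]$ has excess loss

$$\frac{\beta\sum_j(|\zeta_j|-s_j\zeta_j)}{\sum_zv_z},\qquad\text{where }\sum_zv_z\le2.5d .$$

With probability at least $0.99$, $\sum_j|\zeta_j|\ge0.45d$. At a cost of $0.001$ in probability, we may assume that the model is computed from the Poisson counts.

Given the counts, the signs are independent. The expected absolute posterior mean of $\sigma_z$ equals the TV distance between its two conditional count laws. This is at most $16\beta/r\le10^{-4}$. By Markov's inequality, the conditional mean of $\sum_js_j\zeta_j$ is at most $0.01d$ with probability at least $0.99$. Its conditional variance is at most $d$. Chebyshev's inequality then gives $\sum_js_j\zeta_j\le0.05d$ with probability at least $0.98$. On these events the excess loss is at least $0.16\beta>3\varepsilon$. ∎

*Proof of Theorem 3.* Suppose (2) fails for a sufficiently small $c$. Then Lemma 3 applies and $\kappa_0\le\varepsilon^2$. Moreover, either $\kappa_0\le\kappa$ or $S\kappa_0\le10^{-7}\Lambda$. In each case we give an attack in world 2 that corrupts all workers.

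*Case 1: $\kappa_0\le\kappa$.* In world $i$, take $(D,P)=(D_i,P_i)$. By (b), this pair is admissible with probability at least $0.99$. In both worlds, let all workers behave honestly for $D_1$. Liveness in world 1 and (a) show that the server avoids aborting in world 2 with probability at least $0.88$. By (c), it outputs a bad model on an admissible pair with probability at least $0.77$. This contradicts safety.

*Case 2: $S\kappa_0\le10^{-7}\Lambda$.* In world 2, take $D=P=P_2$. We first exhibit an attack that avoids an abort with probability at least $0.85$.

If $\Lambda<300$, then (b) and Pinsker's inequality give $\mathrm{TV}(\mathbb E[P_1^S],D_1^S)\le0.01$. By (a) and liveness for $D=P=D_1$, it suffices for the workers to behave honestly for $D_1$.

If $\Lambda\ge300$, put $\lambda'=\lambda+\lfloor\log_2(1/(10\delta))\rfloor\ge\Lambda-5$. The audit has safety error at most $1/10$ against $\lambda'$ leaked bits, since an adversary could guess the additional bits.

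In world 1, let $\rho(p,x)$ be the posterior density of $P_1$ given $X=x$, relative to its prior. Then $\mathbb E\ln\rho=I(P_1;X)\le S\kappa_0$, and the negative part of $\ln\rho$ has mean at most 1. So $M=e^{100(S\kappa_0+1)}$ satisfies $\Pr[\rho>M]\le0.01$. Also $2^{\lambda'}\ge5M$.

The adversary draws $2^{\lambda'}$ independent candidates from the prior of $P_1$. Its leakage function marks each candidate $p$ with probability $\min\{1,\rho(p,X)/M\}$. It reports the first marked index, or an arbitrary index if there is none. Call the selected candidate $\tilde P$.

Each candidate is marked with probability at most $1/M$ given $X$. Hence the conditional density of $\tilde P$ relative to the prior is at least

$$\frac{\min\{\rho,M\}}M\sum_{j<2^{\lambda'}}\Big(1-\frac1M\Big)^j\ge0.99\min\{\rho,M\}.$$

Together with (a), this puts the law of $(X,\tilde P)$ in world 2 within TV distance $0.03$ of the law of $(X,P_1)$ in world 1. The workers now behave honestly for $\tilde P$. By liveness for $D=P=P_1$, the server avoids aborting with probability at least $0.87$.

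Under either attack, the output depends only on $X$ and independent randomness, so (c) applies. By (b), $\mathrm{TV}(P_2,D_2)\le\varepsilon$ with probability at least $0.99$. The server therefore outputs a model with excess loss above $\varepsilon$ on $P_2$ with probability at least $0.74$. This contradicts safety. ∎
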